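# Overlapping Fingerprints for Lighter Sketches of Long $k$-mers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled genomic sketches save space in one of two ways. Sourmash replaces each sampled $k$-mer by a short fingerprint. SuperSampler samples overlapping $k$-mers and stores their common letters once. We ask whether the two savings can be combined: can fingerprints overlap as the $k$-mers do?

They can. Over any alphabet of size $\sigma\ge2$ and for $k\ge 7j$, we construct a random map from $k$-mers to $j$-mers that preserves overlaps and has collision probability at most $8\sigma^{2-j}$ on every pair of distinct $k$-mers. For fixed $\sigma$, this is within a constant factor of the best unconstrained hash function, and no linear overlap-preserving map achieves it. When $\sigma$ is a prime power and $k\ge2j$, an explicit linear map achieves $2k\sigma^{-j}$.

Two consequences follow. First, the de Bruijn graph of any $n$ $k$-mers with $k\ge14\log_\sigma n+O(1)$ is also a de Bruijn graph of order $2\log_\sigma n+O(1)$ over the same alphabet. In the worst case this order is optimal up to an additive constant. Second, for DNA sequences of length $N$ with $\log N\ll k\ll N$, sampled at a fixed rate $f$ by a fractional hitting set with windows of $\Omega(k)$ $m$-mers, we obtain sketches with vanishing error that use $2+o(1)$ bits per sampled $k$-mer. On random sequences, no sketch answering membership queries with vanishing one-sided error does better, and every lossless sketch needs $4-2f-o(1)$ bits.

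**Keywords and phrases** $k$-mer, sketching, fractional hitting sets, universal hashing, de Bruijn graph

## 1 Introduction

Large sequence collections are commonly compared through a small sample of their $k$-mers. Every document is sampled by the same rule, and the Jaccard and containment indices are estimated from the samples. At a given sampling rate, the size of such a sketch is determined by the number of bits spent on each sampled $k$-mer.

Sourmash [16] samples $k$-mers independently and keeps a hash value for each. The cost depends on the tolerated error rate and not on $k$, but it is paid in full for every $k$-mer. Rouzé, Martayan, Marchet and Limasset [22] take another route with SuperSampler. Their fractional hitting sets select long runs of consecutive $k$-mers, and each run is stored as plain text. For long $k$-mers and low sampling rates, the cost approaches 4 bits per $k$-mer. This is twice the cost of a nucleotide, because a run of about $k$ $k$-mers spans about $2k$ letters.

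The two approaches look incompatible, since hashing destroys overlaps. Rolling hash functions [5, 9, 11] do not directly help. Their update needs both the letter that enters the window and the letter that leaves it, which is again 4 bits per step.

We therefore ask for a hash function whose values are themselves short DNA words, such that consecutive $k$-mers receive consecutive words. We call these values *overlapping fingerprints*. The collision guarantee must hold for every pair of $k$-mers, since genomes contain both near-identical $k$-mers and tandem repeats. To our knowledge, this question has not been studied.

We show that when $k$ is at least seven times the fingerprint length, overlap costs only a constant number of extra fingerprint letters. A simple convolution comes close as soon as $k$ is twice the fingerprint length. In contrast, requiring the map to commute with reverse complementation halves the exponent of the collision probability. We use these fingerprints to determine, up to an additive constant, how far the order of a de Bruijn graph on sufficiently long $k$-mers can always be reduced. Finally, for $\log N\ll k\ll N$, we obtain sketches with asymptotically 2 bits per sampled $k$-mer. We prove that on random sequences this is optimal for membership queries, and that lossless sketches at a fixed rate below 1 cannot match it. All our results are theoretical.

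## 2 Preliminaries

The alphabet $\Sigma$ has size $\sigma\ge2$. Constants in asymptotic notation may depend on $\sigma$, and $\log$ is in base 2. Positions start at 0 unless stated otherwise, and $s[a..b]$ denotes $s_a\cdots s_b$.

### Sampling and runs

▶ **Definition 1 (sampling set).** A sampling set of rate $f$ is a set $R\subseteq\Sigma^k$ of size $f\sigma^k$. A position of a sequence $S$ is *sampled* if the $k$-mer starting there lies in $R$. We write $R(S)$ for the set of $k$-mers of $S$ that lie in $R$.

A *fractional hitting set* (FHS) [22] is a set $\mathcal F\subseteq\Sigma^m$, used to sample the $k$-mers that contain one of its elements. We write $w=k-m+1$. In SuperSampler, $\mathcal F$ consists of the $m$-mers whose hash is below a threshold.

▶ **Definition 2 (run).** A run is a maximal interval of sampled positions. A run of $L$ positions spells a substring of length $L+k-1$.

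▶ **Property 3.** *Under an FHS, a sequence with $n$ sampled positions has at most $n/w+2$ runs.*

**Proof.** Away from the ends of the sequence, an occurrence of an element of $\mathcal F$ lies in $w$ consecutive $k$-mers. So every run except possibly the first and the last has at least $w$ positions. ◀

### De Bruijn graphs and universal hashing

▶ **Definition 4 (de Bruijn graph).** For $K\subseteq\Sigma^k$, the graph $G(K)$ has vertex set $K$ and an arc from $x$ to $y$ whenever $x[1..k-1]=y[0..k-2]$. Its *order* is $k$.

▶ **Definition 5 (universality).** A random function $h$ is $\varepsilon$-universal if $\mathbb P(h(x)=h(y))\le\varepsilon$ for all $x\ne y$.

▶ **Property 6.** *An $\varepsilon$-universal function from $a$ keys to $b$ values has $\varepsilon\ge1/b-1/a$.*

**Proof.** Two independent uniform keys have the same image with probability at least $1/b$, and they are equal with probability $1/a$. ◀

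Fingerprints of $j$ letters therefore cannot do better than $\sigma^{-j}-\sigma^{-k}$, whether they overlap or not.

## 3 Overlapping Fingerprints

Fix a fingerprint length $1\le j<k$ and let $d=k-j$.

▶ **Definition 7 (overlapping fingerprint).** A *rule* is a function $\varphi:\Sigma^{d+1}\to\Sigma$. It transforms a string $s$ into the string $\Phi(s)$ of length $|s|-d$ given by
$$\Phi(s)_i=\varphi(s[i..i+d]).$$
The fingerprint of a $k$-mer $x$ is the $j$-mer $\Phi(x)$. A random rule is $\varepsilon$-universal if $\Phi$ is $\varepsilon$-universal on $\Sigma^k$.

The fingerprints of the successive $k$-mers of $s$ are exactly the successive $j$-mers of $\Phi(s)$. The definition loses no generality, because every homomorphism from $G(\Sigma^k)$ to $G(\Sigma^j)$ comes from a rule [1].

For example, take $\sigma=2$, $k=6$, $j=3$ and $\varphi(u)=u_0+u_1+u_3 \bmod 2$. Then $\Phi(110100111)=111010$, so the four 6-mers have fingerprints $111$, $110$, $101$ and $010$.

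A uniformly random rule is a poor hash function. All the windows of a homopolymer are equal, so two homopolymers collide with probability $1/\sigma$, however large $j$ is. A uniformly random linear rule has the same defect.

### Linear rules

Suppose that $\Sigma$ is a finite field. We identify the linear rule $u\mapsto\sum_t c_tu_t$ with the polynomial $\varphi=\sum_{t=0}^d c_tX^t$. Let $V_a$ be the space of polynomials of degree less than $a$. Two distinct $k$-mers $x,y$ define a nonzero linear form $Z$ on $V_k$ by $Z(X^t)=x_t-y_t$, and every nonzero form arises in this way. Since $\Phi(x)_i-\Phi(y)_i=Z(X^i\varphi)$,
$$\Phi(x)=\Phi(y)\iff Z\text{ vanishes on }\varphi V_j.\tag{1}$$

▶ **Theorem 8 (irreducible rules).** *Let $\sigma$ be a prime power and $k\ge2j$. A uniformly random monic irreducible polynomial of degree $d$ is a $2d\sigma^{-j}$-universal rule.*

**Proof.** Fix $x\neq y$. We may assume that they collide under some monic irreducible $\psi$ of degree $d$.

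We claim that the $j$ forms $P\mapsto Z(X^iP)$, $0\le i<j$, are linearly independent on $V_d$. Otherwise $Z$ vanishes on $AV_d$ for some nonzero $A\in V_j$. By (1), it also vanishes on $\psi V_j$. Since $\deg A<d$, the polynomials $A$ and $\psi$ are coprime, so $AV_d\cap\psi V_j=\{0\}$. The sum of these two spaces has dimension $d+j=k$ and thus equals $V_k$. Hence $Z=0$, a contradiction.

So (1) imposes $j$ independent affine conditions on a monic $\varphi$ of degree $d$, and has $\sigma^{d-j}$ solutions. There are at least $\sigma^d/(2d)$ monic irreducible polynomials of degree $d$ (Lemma 19), which gives the bound. ◀

This rule is described by $d$ letters, and applying it to a sequence is a single polynomial multiplication. It loses a factor $2d$ against Property 6. Some unbounded loss is unavoidable for linear rules (proof in Appendix B).

▶ **Theorem 9 (limit of linear rules).** *Let $\sigma$ be a prime power and $k>j\ge2\sigma$. Every $\varepsilon$-universal random linear rule satisfies*
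$$\varepsilon\ \ge\ \left(j+\frac{\sigma^{j+1}}{\log_\sigma(j/2)}\right)^{-1}=\ \Omega(\sigma^{-j}\log j).$$

### Optimal rules

Our main theorem removes this loss and holds over every alphabet (proof in Appendix C).

▶ **Theorem 10 (optimal rules).** *For all $\sigma\ge2$, $j\ge1$ and $k\ge7j$, there is an $8\sigma^{2-j}$-universal random rule.*

For DNA, the bound is $2^{7-2j}$, so overlap costs at most 7 bits of fingerprint. The rule acts on tandem repeats through a random permutation that commutes with the shift, and it uses independent random letters elsewhere. The main work is to show that the $j$ collision equations remain almost independent when a $k$-mer enters or leaves a repeat. Unlike the rule of Theorem 8, this one needs a large random table.

### Reverse complements

Identify the DNA alphabet with $\mathbb F_4$ so that complementation is $a\mapsto a+1$. A rule is *strand-symmetric* if $\Phi$ commutes with reverse complementation. This forces $d$ to be even, since otherwise some window is its own reverse complement, while no letter is. Strand symmetry is much more expensive than overlap (proof in Appendix D).

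▶ **Theorem 11 (strand-symmetric rules).** *Let $\sigma=4$, $j\ge2$, $k\ge3j$, and let $d$ be even. There is a $2d\cdot2^{-j}$-universal random strand-symmetric linear rule. Every $\varepsilon$-universal random strand-symmetric rule, linear or not, has $\varepsilon\ge\frac38\cdot2^{-j}$.*

### Reducing the order of a de Bruijn graph

Overlapping fingerprints replace long $k$-mers by short ones without changing the graph they form (proof in Appendix E).

▶ **Theorem 12 (order reduction).**

1. *Let $K$ be a set of $n\ge1$ $k$-mers and let $j=\lceil2\log_\sigma(4n)\rceil+3$. If $k\ge7j$, then $G(K)$ is isomorphic to $G(K')$ for some $K'\subseteq\Sigma^j$.*
2. *Let $t\ge1$, $n=2\sigma^t$ and $k>2t$. There is a set $K$ of $n$ $k$-mers such that $G(K)$ is not isomorphic to a subgraph of $G(\Sigma^j)$ for any $j\le2\log_\sigma(n/2)$.*

For $\sigma=4$, the graphs $G(K)$ are the *DNA graphs* of Błażewicz et al. [3], whose recognition is NP-hard [15]. By part 1, every DNA graph on $n$ vertices has a labelling by words of length $O(\log n)$: either $k<7j$ already, or the order can be reduced to $j$.

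## 4 Sketching with Overlapping Fingerprints

### 4.1 Related work

#### Sliding rules and hashing

Homomorphisms between de Bruijn graphs were used to construct de Bruijn sequences by Lempel [12], and later by Alhakim and Akinwande [1]. Our rule for Theorem 10 is bijective in its first and in its last letter, a property studied by Hedlund [8]. Treating short periodic orbits separately is a standard step in embedding theorems for dynamical systems. Theorem 12, with its factor 2, can be read as a finite analogue of the theorem of Takens [23]. In bioinformatics, sliding transformations compatible with reverse complementation have been used to improve read mapping [2], without a collision guarantee.

Fingerprinting with a random irreducible polynomial is due to Rabin [17], who reduces the key modulo the polynomial. Theorem 8 instead keeps the middle of a product, an operation also used in lattice cryptography [21]. It is a banded version of Toeplitz hashing [10, 13]. In ordinary Toeplitz hashing, every output letter depends on the whole key, so consecutive values do not overlap. Lemire and Kaser [11] analyse the independence of rolling hash functions, and Chen et al. [6] survey hash functions for nucleotide sequences.

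#### Representing $k$-mer sets

Spectrum-preserving string sets [18] pay $k-1$ extra letters per string. They approach 2 bits per $k$-mer when the strings are much longer than $k$, but Theorem 15 below shows that subsampling prevents this. For unstructured keys from a large universe, a filter with false positive rate $\delta$ needs about $\log(1/\delta)$ bits per key [4]. Filters designed for $k$-mers reduce false positives by also testing neighbouring or shorter words [14, 20]. Locality-preserving minimal perfect hashing [19] exploits overlaps too, but it is built for one set and does not test membership. Our fingerprints are chosen independently of the input, and their guarantee covers queries that differ from a stored $k$-mer in a single letter.

### 4.2 Sketch construction

▶ **Definition 13 (fingerprinted sketch).** Fix an FHS, with sampling set $R$, and a rule. Both are shared by all documents. The fingerprinted sketch of $S$ is the list of the strings $\Phi(v)$, where $v$ ranges over the substrings spelled by the runs of $S$.

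The $j$-mers of the sketch are exactly the fingerprints of $R(S)$. A query $x\in R$ is accepted if $\Phi(x)$ is one of them. Two sketches are compared through their sets of $j$-mers.

▶ **Theorem 14 (sketch guarantees).** *Let $0<\delta<1$, $j=\lceil\log_\sigma(16N^2/\delta)\rceil+2$ and $7j\le k\le N$. With the rule of Theorem 10, the following hold for all sequences $S,S'$ of length at most $N$.*

1. *If $S$ has $n$ sampled positions, its sketch takes $n\log\sigma+O\big((n/w+1)\log(N/\delta)\big)$ bits.*
2. *Every $x\in R(S)$ is accepted. Each $x\in R\setminus R(S)$ is accepted with probability at most $\delta$.*
3. *With probability at least $1-\delta$, the two sketches give exactly the Jaccard and containment indices of $R(S)$ and $R(S')$.*

*If $\sigma$ is a prime power, the same holds for the rule of Theorem 8, with $j=\lceil\log_\sigma(4kN^2/\delta)\rceil$ and $2j\le k\le N$.*

**Proof.** A run of $L$ positions is stored as $L+j-1$ letters, plus $O(\log N)$ bits for its length. Since $j=O(\log(N/\delta))$, part 1 follows from Property 3.

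With either rule, two distinct $k$-mers collide with probability at most $\delta/(2N^2)$. A union bound over $R(S)$ gives part 2. The set $R(S)\cup R(S')$ contains fewer than $2N^2$ pairs, so $\Phi$ is injective on it with probability at least $1-\delta$. This gives part 3. ◀

### 4.3 Partitioned sketches

SuperSampler cuts runs into super-$k$-mers, whose $k$-mers share a minimizer, and puts them in one bucket per minimizer. At low sampling rates almost all super-$k$-mers are *maximal*, meaning that they contain $w$ $k$-mers. With the minimizer omitted, they cost $4(k-m)/w$ bits per $k$-mer [22].

Applying $\Phi$ to a maximal super-$k$-mer gives a string of $w+j-1$ letters, which costs
$$\frac{2(k-m+j)}{w}\tag{2}$$
bits per $k$-mer. Collisions now matter only within a bucket, so $j$ can be chosen from the bucket size rather than from $N$.

Minimizers also offer a way around the loss in Theorem 11. For odd $m$, a super-$k$-mer whose canonical minimizer occurs once can be oriented by that minimizer before $\Phi$ is applied. The rule then need not be strand-symmetric.

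## 5 Results

We first show that fingerprinted sketches of long $k$-mers are asymptotically optimal, and that their size cannot be reached without loss. We then evaluate the bounds for concrete parameters.

### 5.1 Space lower bounds

In this subsection, $S$ is uniform in $\Sigma^N$ with $N\ge2k$. The set $R$ is an **arbitrary** sampling set of rate $f$, not necessarily given by an FHS. Encodings are prefix-free and may depend on $R$. Both theorems are proved in Appendix F.

▶ **Theorem 15 (lossless sketches).** *Every encoding of the set $R(S)$ has expected length at least*
$$(2f-f^2)(N-2k)\left(\log\sigma-O\!\left(\frac{\log N}{k}\right)\right)-O(\log N).$$

▶ **Theorem 16 (approximate sketches).** *Consider any sketch, with free access to a random seed, that satisfies part 2 of Theorem 14 on every sequence of length $N$. Suppose that $\gamma=\sigma(\delta+N\sigma^{-k})\le1/2$. Then its expected length is at least*
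$$(N-k+1)\big((f-\gamma)\log\sigma-H_2(\gamma)\big),$$
*where $H_2$ is the binary entropy function.*

The expected number of sampled positions is $f(N-k+1)$. Dividing the bounds of Theorems 14, 15 and 16 by this number gives the following.

▶ **Corollary 17 (bits per sampled $k$-mer).** *Suppose that $f$ is bounded away from 0, $\delta\to0$, $\log(N/\delta)=o(k)$ and $k=o(N)$. On a random sequence, the number of bits per sampled position is*

- *at least $(2-f)\log\sigma-o(1)$ for every lossless sketch;*
- *at least $\log\sigma-o(1)$ for every sketch that answers membership queries with one-sided error $\delta$;*
- *equal to $\log\sigma+o(1)$ for the fingerprinted sketch of any FHS with $w=\Omega(k)$.*

In this regime and for small $f$, the 4 bits per $k$-mer of SuperSampler are essentially optimal among lossless sketches. Neither a better sampling set nor a better compressor can substantially reduce them. Overlapping fingerprints halve them, while the error probability still tends to zero.

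### 5.2 Concrete parameters

Table 1 evaluates formula (2) with the explicit rule of Theorem 8. In the third row, the collision bound is smaller than the collision probability of an ideal 32-bit fingerprint.

| $k$ | $j$ | Plain text [22] | Fingerprinted | Collision bound per pair |
|---|---|---|---|---|
| 31 | 10 | 3.76 | 3.06 | $4.1\cdot10^{-5}$ |
| 63 | 12 | 3.92 | 2.45 | $6.1\cdot10^{-6}$ |
| 63 | 20 | 3.92 | 2.78 | $7.9\cdot10^{-11}$ |
| 127 | 12 | 3.96 | 2.19 | $1.4\cdot10^{-5}$ |

■ **Table 1** Bits per $k$-mer in a maximal super-$k$-mer for $m=15$, excluding bucket headers. The values come from the formulas and are not measurements.

## 6 Conclusion

For $k\ge7j$, fingerprints of $j$ letters can overlap while colliding only a constant factor more often than ideal hash values. This determines the worst-case order needed to represent a de Bruijn graph on long $k$-mers, up to an additive constant. For $\log N\ll k\ll N$ and low fixed sampling rates, it also gives membership sketches of asymptotically optimal size, about half that of any lossless sketch. The price is that the sampled $k$-mers can no longer be read back from the sketch.

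Three questions remain. We do not know the best collision probability for $j<k<2j$, where none of our constructions applies. We do not know whether the bound of Theorem 10 can be reached by a rule as compact and as fast as that of Theorem 8. Finally, the running time of fingerprinted sketches on real collections has yet to be measured.

## A Useful lemmas

In this appendix, sequences are indexed by $\mathbb Z$, and $T$ is the shift, $(T\xi)_i=\xi_{i+1}$.

▶ **Lemma 18 (Fine and Wilf [7]).** *Two sequences with periods $p$ and $q$ that agree on $p+q-\gcd(p,q)$ consecutive positions are equal.*

▶ **Lemma 19.** *The number $n_p$ of sequences with least period $p$ is at least $\sigma^p/2$. Over a field of size $\sigma$, there are at least $\sigma^p/(2p)$ monic irreducible polynomials of degree $p$.*

**Proof.** The difference $\sigma^p-n_p$ is $0$ for $p=1$ and $\sigma$ for $p=2,3$. For $p\ge4$, it is at most $\sum_{1\le i\le p/2}\sigma^i\le2\sigma^{p/2}\le\sigma^p/2$. By Gauss's formula, the number of monic irreducible polynomials is $n_p/p$. ◀

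▶ **Lemma 20.** *Give the vertices of a forest with $r$ edges independent uniform values in $\mathbb Z_\sigma$, except that one vertex may have a fixed value. Prescribe a difference along each edge. Then all the differences are realised with probability $\sigma^{-r}$.*

**Proof.** Root each tree, using the fixed vertex as a root if there is one. Reveal the values from the roots down. Each edge prescribes the value of a new uniform vertex. ◀

Let $\mathcal P$ be the set of sequences that have a period at most $2j$. Let $\pi$ be uniform in the group of permutations of $\mathcal P$ that commute with $T$. Such a permutation permutes the shift orbits of each size arbitrarily and rotates each orbit arbitrarily.

▶ **Lemma 21.** *For distinct $\xi,\eta\in\mathcal P$, the sequences $\pi(\xi)$ and $\pi(\eta)$ agree on $t$ given consecutive positions with probability at most $8\sigma^{-t}$.*

**Proof.** After a shift, the positions are $0,\dots,t-1$. Let $p,q$ be the least periods of $\xi,\eta$. We define random sequences $U,U'$ and an event $\mathcal E$.

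- Suppose that $\xi$ and $\eta$ lie in different orbits. Let $U$ and $U'$ repeat independent uniform words of lengths $p$ and $q$. Let $\mathcal E$ be the event that they have least periods $p$ and $q$ and lie in different orbits. If $p\ne q$, Lemma 19 gives $\mathbb P(\mathcal E)\ge1/4$. If $p=q$, there are at least two orbits of size $p$, so $\mathbb P(\mathcal E)\ge1/8$.
- Suppose that $\eta=T^s\xi$. Let $U$ repeat a uniform word of length $p$, and let $U'=T^sU$. Let $\mathcal E$ be the event that $U$ has least period $p$. Then $\mathbb P(\mathcal E)\ge1/2$.

In both cases, $(\pi(\xi),\pi(\eta))$ has the law of $(U,U')$ given $\mathcal E$, and $U\ne U'$ on $\mathcal E$.

View the independent letters that define $U,U'$ as vertices, and the equation $U_i=U'_i$ as an edge $e_i$. If $e_0,\dots,e_{t-1}$ form a forest, the $t$ equations hold with probability $\sigma^{-t}$ by Lemma 20. Given $\mathcal E$, they then hold with probability at most $8\sigma^{-t}$.

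Otherwise, for some $r<t$, the endpoints of $e_r$ are connected by $e_0,\dots,e_{r-1}$. The shift permutes the vertices and sends $e_i$ to $e_{i+1}$. So for every $i\ge r$, the endpoints of $e_i$ are connected by the $r$ preceding edges. By induction, the $t$ equations imply $U_i=U'_i$ for all $i\ge0$. Periodicity then gives $U=U'$, which is impossible on $\mathcal E$. ◀

## B Proof of Theorem 9

Let $t=\lfloor\log_\sigma(j/2)\rfloor\ge1$. The product of all monic irreducible polynomials of degree at most $t$ has degree at most $\sigma+\dots+\sigma^t\le2\sigma^t\le j$. Multiply it by a power of $X$ to obtain a polynomial $A$ of degree $j+1\le k$. It has at most $j$ distinct irreducible factors.

Each of the following events has probability at most $\varepsilon$, because it implies (1) for a fixed nonzero form $Z$.

- *A given irreducible factor $Q$ of $A$ divides $\varphi$.* Take $Z(P)$ to be the constant coefficient of $P\bmod Q$.
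- *$\varphi\equiv B\pmod A$, for a given unit $B$ modulo $A$.* Take $Z(P)$ to be the coefficient of $X^j$ in $PB^{-1}\bmod A$.

These events cover all polynomials $\varphi$. The number of units modulo $A$ is $\sigma^{j+1}\prod_{Q\mid A}(1-\sigma^{-\deg Q})$. By unique factorisation,
$$\prod_{Q\mid A}\left(1-\sigma^{-\deg Q}\right)^{-1}\ \ge\sum_{C\text{ monic},\ \deg C\le t}\sigma^{-\deg C}\ =\ t+1\ \ge\ \log_\sigma(j/2).$$
Hence $1\le\varepsilon\big(j+\sigma^{j+1}/\log_\sigma(j/2)\big)$. ◀

## C Proof of Theorem 10

Identify $\Sigma$ with $\mathbb Z_\sigma$, and note that $d\ge6j$. Call a word *periodic* if it has a period at most $2j$. By Lemma 18, a periodic word of length at least $4j$, placed at given positions, extends to a unique element of $\mathcal P$.

**The rule.** A *middle* is a word $M$ of length $d-1$, indexed from $1$ to $d-1$. For letters $a,b$, set
$$\varphi(aMb)=a+g(M)+b.$$
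For non-periodic middles, the values $g(M)$ are uniform and independent of each other and of $\pi$. For a periodic middle $M$ with extension $\zeta\in\mathcal P$, set $g(M)=\pi(\zeta)_0-\zeta_0-\zeta_d$. Since $\pi$ commutes with $T$,
$$\varphi(\zeta[i..i+d])=\pi(\zeta)_i\qquad\text{for all }\zeta\in\mathcal P,\ i\in\mathbb Z.\tag{3}$$

Fix distinct $k$-mers $x,y$. For $0\le i<j$, let $M_i=x[i+1..i+d-1]$ and $M'_i=y[i+1..i+d-1]$. A collision means that, for all these $i$,
$$g(M_i)-g(M'_i)=y_i+y_{i+d}-x_i-x_{i+d}.\tag{$E_i$}$$
The *core* of $x$ is $x[j..d-1]$, and it is contained in every $M_i$. The core of $y$ is defined in the same way.

**Step 1: long agreements.** Suppose that $x$ and $y$ collide and agree on the $d$ positions $t,\dots,t+d-1$. If $t<j$, then $(E_t)$ gives $x_{t+d}=y_{t+d}$. If $t>0$, then $(E_{t-1})$ gives $x_{t-1}=y_{t-1}$. Repeating this argument yields $x=y$, a contradiction.

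We may therefore assume that $x$ and $y$ do not agree on $d$ consecutive positions. In particular,
$$M_i=M'_i\quad\text{for at most one }i.\tag{4}$$

**Step 2: the graph of equations.** Let $J$ be the set of indices $i$ for which both $M_i$ and $M'_i$ are periodic. Define a directed multigraph $\Gamma$ as follows. It has one vertex for each non-periodic middle, and a single vertex $*$ that stands for all periodic middles. For each $i\notin J$, it has an arc $e_i$ from $M_i$ to $M'_i$.

*Claim. Ignoring orientations, the only cycles of $\Gamma$ are loops.*

If $M_i=M_{i'}$ with $i\ne i'$, this word has period $|i-i'|<j$ and is periodic. The same holds for the $M'_i$. So every vertex other than $*$ has in-degree and out-degree at most 1, and every simple cycle is directed. Suppose that there is such a cycle with at least two arcs.

*Case 1: one of the cores is not periodic.* Exchanging $x$ and $y$ reverses all arcs, so we may assume that it is the core of $x$. Then no $M_i$ is periodic. Hence $*$ has no outgoing arc and is not on the cycle.

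Consecutive arcs $e_i,e_{i+s}$ of the cycle satisfy $M'_i=M_{i+s}$, so $y_t=x_{t+s}$ for $j\le t\le d-1$. The steps $s$ are nonzero and sum to zero around the cycle. So there are two steps $s<0<s'$, and
$$x_{t+s}=x_{t+s'}\qquad(j\le t\le d-1).$$
Thus $x[j+s..d-1+s']$ has period $s'-s<2j$. This word contains the core of $x$, a contradiction.

*Case 2: both cores are periodic.* Let $\xi,\eta\in\mathcal P$ be their extensions. Let $[\alpha,\beta]$ be the largest interval containing $[j,d-1]$ on which $x$ agrees with $\xi$. Define $[\alpha',\beta']$ likewise for $y$ and $\eta$.

Consider any middle $M$ whose centre $M[j..d-j]$ is periodic. The centre has length $d-2j+1>4j$, so it has a unique extension in $\mathcal P$. Take the largest interval around the centre on which $M$ agrees with that extension. Let $\lambda(M)$ and $\rho(M)$ be the numbers of letters of $M$ to the left and to the right of this interval. These numbers depend only on the word $M$. They both vanish exactly when $M$ is periodic, so we can set $\lambda(*)=\rho(*)=0$.

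The centre of $M_i$ lies inside the core of $x$. Therefore
$$\lambda(M_i)=\max(0,\alpha-1-i),\qquad\rho(M_i)=\max(0,i+d-1-\beta),\tag{5}$$
and the same formulas hold for $M'_i$ with $\alpha',\beta'$. Choose signs $u,v\in\{-1,1\}$ with $u(\alpha-\alpha')\ge0$ and $v(\beta'-\beta)\ge0$, and let $\tau=u\lambda+v\rho$. By (5), for every $i$,
$$\tau(M_i)-\tau(M'_i)=|\lambda(M_i)-\lambda(M'_i)|+|\rho(M_i)-\rho(M'_i)|.$$
The left side sums to zero around the cycle. So the pair $(\lambda,\rho)$ is constant on the cycle. This constant is not $(0,0)$, since the cycle has a vertex other than $*$. But by (5), a nonzero value of $(\lambda(M_i),\rho(M_i))$ determines $i$. The cycle therefore has only one arc, a contradiction. This proves the claim.

**Step 3: the collision probability.** Condition on $\pi$. The values of $g$ on periodic middles are then constants. We move them to the right-hand sides of the equations and give $*$ the fixed value 0.

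There is no loop at $*$, so a loop $e_i$ satisfies $M_i=M'_i$. By (4), the number $\ell$ of loops is at most 1. The claim and Lemma 20 give
$$\mathbb P\big((E_i)\text{ holds for all }i\notin J\ \big|\ \pi\big)\le\sigma^{|J|+\ell-j}.\tag{6}$$
If $J$ is empty, this is at most $\sigma^{1-j}$ and we are done.

Suppose that $J$ is nonempty. Then both cores are periodic, and we use the notation of Case 2. A loop would make the cores equal, so that $\xi=\eta$ and $M_i=M'_i$ for every $i\in J$ as well. This contradicts (4), so $\ell=0$. If $|J|\le2$, then (6) is at most $\sigma^{2-j}$ and we are again done.

Finally, suppose that $|J|\ge3$. Then $\xi\ne\eta$ by (4), and $J$ is an interval by (5). If $i-1$ and $i+1$ are both in $J$, then (5) shows that $x$ agrees with $\xi$, and $y$ with $\eta$, on all of $[i,i+d]$. By (3), equation $(E_i)$ then reads $\pi(\xi)_i=\pi(\eta)_i$. This applies to $|J|-2$ consecutive indices. By Lemma 21 and (6), the collision probability is at most
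$$8\sigma^{2-|J|}\cdot\sigma^{|J|-j}=8\sigma^{2-j}.\qquad◀$$

## D Proof of Theorem 11

**Lower bound.** Call a word of length $a$ *symmetric* if its prefix of length $2\lfloor a/2\rfloor$ is its own reverse complement. There are $4^{\lceil a/2\rceil}$ such words. Since $d$ is even, a strand-symmetric rule sends symmetric $k$-mers to symmetric $j$-mers. By Property 6 and $k\ge j+2$,
$$\varepsilon\ge4^{-\lceil j/2\rceil}-4^{-\lceil k/2\rceil}\ge\tfrac34\cdot4^{-\lceil j/2\rceil}\ge\tfrac38\cdot2^{-j}.$$

**The rule.** Let $e=d/2$, so that $e\ge j\ge2$. For a polynomial $C$ of degree at most $e$, write $C^*=X^eC(X+X^{-1})$. Choose a uniformly random monic irreducible $Q$ of degree $e$. It has $Q(0)\neq0$, and we set $\varphi=Q^*/Q(0)$.

The coefficients of $\varphi$ form a palindrome. Their sum is $\varphi(1)=1$, because $1+1=0$ in $\mathbb F_4$. Reversing and complementing a window therefore adds 1 to its image, so the rule is strand-symmetric.

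**Collisions.** Fix $x\ne y$, with form $Z$. We may assume that they collide for some monic irreducible $Q_0$ of degree $e$. Let
$$W=\{A\in V_j:\ Z(AC^*)=0\text{ for all }C\in V_e\}.$$
By (1), a collision is an affine system of rank $j-\dim W$ in the $e$ free coefficients of $Q$. We show that $\dim W\le\lceil j/2\rceil$.

The ring $E=\mathbb F_4[X]/(Q_0^*)$ has dimension $2e$, and $X$ is invertible in it because $Q_0^*(0)=1$. Its subring $L=\mathbb F_4[X+X^{-1}]$ is a field of dimension $e$, since $Q_0$ is irreducible and vanishes at $X+X^{-1}$. So $E$ has dimension 2 over $L$. The substitution $X\mapsto X^{-1}$ is an automorphism of $E$ that fixes $L$ pointwise.

The form $Z$ vanishes on $Q_0^*V_j$, which is the kernel of the surjection $V_k\to E$. It therefore induces a nonzero form on $E$. For $A\in W$, this form vanishes on $X^eAL$. Hence any two elements $A,B\in W$ are linearly dependent over $L$, and so
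$$A(X)B(X^{-1})=A(X^{-1})B(X)\quad\text{in }E.$$
After multiplication by $X^{j-1}$, both sides are polynomials of degree at most $2j-2<d$. The identity therefore holds for Laurent polynomials.

Write $\operatorname{ord}A$ for the lowest exponent in $A$. For nonzero $A,B\in W$, comparing the highest exponents gives $\deg A+\operatorname{ord}A=\deg B+\operatorname{ord}B$. Call this common value $c$. The degrees of the nonzero elements of $W$ then lie in $[c/2,\min(c,j-1)]$, which contains at most $\lceil j/2\rceil$ integers. Since $W$ has a basis with distinct degrees, $\dim W\le\lceil j/2\rceil$.

Thus at most $4^{e-\lfloor j/2\rfloor}$ monic polynomials $Q$ give a collision. By Lemma 19, the collision probability is at most $2e\cdot4^{-\lfloor j/2\rfloor}\le2d\cdot2^{-j}$. ◀

## E Proof of Theorem 12

**Part 1.** Apply Theorem 10 with the lengths $k-1$ and $j-1$. The elements of $K$ have at most $2n$ prefixes and suffixes of length $k-1$, which form fewer than $2n^2$ pairs. Each pair collides with probability at most $8\sigma^{3-j}\le1/(2n^2)$. So some rule is injective on these words.

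For $x\in K$, the prefix and suffix of length $j-1$ of $\Phi(x)$ are the images of the prefix and suffix of length $k-1$ of $x$. Hence $\Phi$ is injective on $K$. Moreover, there is an arc from $\Phi(x)$ to $\Phi(y)$ exactly when there is one from $x$ to $y$. Take $K'=\Phi(K)$.

**Part 2.** Let $0$ and $1$ be two letters. Let $K$ be the union of $K_0=0^{k-t}\Sigma^t$ and $K_1=\Sigma^t1^{k-t}$. These sets are disjoint because $k>2t$. Every walk of length at most $t$ from $0^k$ in $G(\Sigma^k)$ stays in $K_0$. Every walk of length at most $t$ into $1^k$ stays in $K_1$.

Suppose that $\psi$ is an injective homomorphism from $G(K)$ to $G(\Sigma^j)$. If all $\sigma$ successors of $x$ lie in $K$, then $\psi$ maps them onto the $\sigma$ successors of $\psi(x)$. By induction, every walk of length $t$ from $\psi(0^k)$ ends in $\psi(K_0)$. Likewise, every walk of length $t$ into $\psi(1^k)$ starts in $\psi(K_1)$.

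If $j\le2t$, then $G(\Sigma^j)$ has a walk of length exactly $2t$ from $\psi(0^k)$ to $\psi(1^k)$. Its midpoint lies in both $\psi(K_0)$ and $\psi(K_1)$, contradicting injectivity. ◀

## F Proofs of Theorems 15 and 16

**Proof of Theorem 15.** Let $U$ be the set of letter positions of $S$ covered by an occurrence of a $k$-mer of $R$. It is a union of at most $|U|/k$ maximal intervals.

For $k-1\le t\le N-k-1$, the $k$-mer ending at $t$ and the $k$-mer starting at $t+1$ are independent. With probability $2f-f^2$, at least one of them is in $R$. In that case, either $t\in U$ or a maximal interval of $U$ starts at $t+1$. Summing over $t$ gives
$$(1+1/k)\,\mathbb E|U|\ge(2f-f^2)(N-2k).\tag{7}$$

Take an inclusion-minimal family of sampled occurrences that covers $U$. It covers each position at most twice, so it has at most $2|U|/k$ members. We can now encode $S$ by concatenating:

- the encoding of $R(S)$, whose expected length we call $b$;
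- the size of the family, and for each member its position in $S$ and its lexicographic rank in $R(S)$;
- the letters outside $U$, in $\lceil(N-|U|)\log\sigma\rceil$ bits.

This code is prefix-free, so its expected length is at least the entropy $N\log\sigma$ of $S$. Therefore
$$b\ge\mathbb E|U|\left(\log\sigma-O\!\left(\frac{\log N}{k}\right)\right)-O(\log N).$$
If the bracket is negative, the theorem is trivial. Otherwise it follows from (7). ◀

**Proof of Theorem 16.** Let $D$ be the sketch. Let $\omega$ be the seed, including any randomness used by queries. Identify $\Sigma$ with $\mathbb Z_\sigma$. For $k-1\le t<N$, the *candidates* at $t$ are the $\sigma$ $k$-mers that extend $S[t-k+1..t-1]$ by one letter. Let $B_t$ be the event that some candidate other than the true one lies in $R$ and is accepted.

Fix $c\ne0$ and consider the candidate whose last letter is $S_t+c$. It does not occur in $S$ ending at $t$. It occurs ending at a given $t'\ne t$ with probability $\sigma^{-k}$, because each of the $k$ equations, read from left to right, prescribes a new letter of $S$. If it lies in $R$ and does not occur in $S$, it is accepted with probability at most $\delta$. Summing over $c$ gives $\mathbb P(B_t)\le\gamma$.

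Let $C_t$ be the event that $B_t$ fails and some candidate in $R$ is accepted. It holds whenever the true candidate is in $R$ and $B_t$ fails, so $\mathbb P(C_t)\ge f-\gamma$. The data $S[0..t-1]$, $D$, $\omega$ and the indicator of $B_t$ determine whether $C_t$ holds. When it does, they also determine $S_t$. Hence
$$H\big(S_t\mid S[0..t-1],D,\omega\big)\le H_2(\gamma)+(1-f+\gamma)\log\sigma.$$
Each of the first $k-1$ letters has conditional entropy at most $\log\sigma$. By the chain rule,
$$\mathbb E|D|\ \ge\ H(D\mid\omega)\ \ge\ N\log\sigma-H(S\mid D,\omega)\ \ge\ (N-k+1)\big((f-\gamma)\log\sigma-H_2(\gamma)\big).\qquad◀$$
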